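# Inference-time Alignment with Multi-Index Rewards: Label Complexity of Noisy-Gradient Feature Learning under Multi-Step Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model can guide inference-time alignment only after it has found the features on which the reward depends. We study how much this search is helped by updating the policy that collects the labels. We assume Gaussian prompts and base responses of total dimension $d$, a smooth bounded multi-index reward with generative leap exponent $k\ge3$, two non-degeneracy conditions, and a small constant target regret. With data from the base policy, the best known efficient methods use order $d^{k/2}$ labels. We allow any fixed number $T$ of rounds, each with a policy within KL divergence $B\in[\log d,\,d/\log d]$ of the base policy. Up to logarithmic factors, a polynomial-time algorithm then needs only

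$$d\cdot\max\Big\{1,\ (d/B^T)^{\frac{k-2}{1+T(k-2)}}\Big\}$$

labels, which is less than $d^{1+1/T}$ for every $k$. We prove a matching lower bound for learners that see the data through gradients with Gaussian noise and at most $Bd$ coordinates. In the same model, a coverage constraint behaves differently: with polynomial coverage, about $d^{k/2}$ labels remain necessary. For single-index rewards, we also determine the label complexity under log-coverage $B$ for every such $B$ and $T$.

## 1. Introduction

Inference-time alignment improves a pre-trained model by steering its responses with a reward model. Best-of-$N$ sampling is the simplest example. The reward model is trained on costly labels, so the number of labels is a central resource.

Much of the theory takes the representation of the reward as given. Huang et al. (2025) relate regret to coverage for a fixed reward model, and Foster et al. (2025) study exploration with fixed linear features. Nishikawa & Suzuki (2026) bring feature learning into this theory. For rewards in Besov spaces, they analyze neural reward models and propose a multi-step algorithm that refits the model, updates the policy, and perturbs it with Gaussian noise. Their comparison of single-step and multi-step training is between upper bounds. It also fixes the dimension and assumes exact risk minimization, and they leave computational cost open.

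In high dimension, computation changes the label cost. Suppose that the reward depends on a few unknown directions. Efficient methods need about $d^{k/2}$ Gaussian samples to find them, according to statistical query and low-degree lower bounds, and the exponent $k$ can be arbitrarily large (Damian et al., 2024; 2025). Those bounds concern a fixed input distribution, whereas an alignment algorithm may move its policy a little. We therefore ask:

> *Can policy updates make feature learning tractable, and how much is each update worth?*

We answer this for Gaussian prompts and base responses and for multi-index rewards satisfying Assumption 2. The number of rounds $T$ and the target regret are constants, $\log d\le B\le d/\log d$, and rates are stated up to logarithmic factors.

1. **A multi-step algorithm under a KL budget.** With $T$ policies of KL divergence at most $B$, a polynomial-time algorithm attains the rate in the abstract (Theorem 4). For $B=\log d$, two rounds need fewer than $d^{3/2}$ labels, whatever the value of $k$.

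2. **A matching lower bound for every number of rounds.** In the noisy gradient model of Definition 3, no choice of policies does better (Theorem 5). For $B=d^\beta$, each further round thus gives a polynomial saving until the label complexity is nearly linear.

3. **A different law under a coverage budget.** In the same model, polynomial coverage leaves the $d^{k/2}$ barrier in place. This applies to every method that selects among polynomially many base responses. For single-index rewards we prove matching bounds for all $B$ and $T$, and the value of a round depends on the parity of $k$ (Theorem 6).

The upper bounds hold with ordinary labeled samples as well as in the noisy gradient model.

### 1.1. Other Related Works

**Feature learning from a fixed distribution.** Damian et al. (2024) introduced the generative exponent, and Damian et al. (2025) extended it to multi-index models. We borrow their label transformations and their sequential recovery of subspaces. Joshi et al. (2025) study single-index models through spherical harmonics. Higuchi et al. (2026) analyze feature learning by neural reward models in a single-index setting with reference data.

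**Changing the input distribution.** The closest algorithmic work is that of Cornacchia et al. (2025). They show that a random shift of the inputs makes single-index models easy, and they leave Gaussian multi-index models open. Their shift has KL divergence of order $d$. We use the same effect, but we learn where to shift, which makes it much cheaper. Diakonikolas et al. (2024) learn multi-index models from unrestricted queries. Rajaraman et al. (2024) and Rajaraman & Han (2026) study ridge bandits with unit-norm actions and no divergence budget.

**Lower bounds for adaptive algorithms.** Gradients with Gaussian noise are an established model for lower bounds (Abbe & Boix-Adserà, 2022). Our change of measure follows the truncated likelihood method of Simchowitz et al. (2018). The new step is a bound on the signal in one gradient that holds for every policy within the budget.

### 1.2. Notations

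Write $z=(x,y)\in\mathbb R^{d_X}\times\mathbb R^{d_Y}$ and $d=d_X+d_Y$, and assume $d_Y\ge d/2$. For a vector or matrix $W$ with $d$ rows, $\bar W$ is $W$ with its prompt rows set to zero. We use $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $P_S$ for the orthogonal projection onto $S$.

The letter $Z$ denotes a standard Gaussian vector, and $\gamma$ denotes standard Gaussian measure. The Hermite tensors are $H_j(z)=\nabla_\mu^j\exp(\langle\mu,z\rangle-|\mu|^2/2)|_{\mu=0}$, so that $\mathbb E[f(Z)H_j(Z)]=\mathbb E\nabla^jf(Z)$. Square brackets after a tensor denote contraction.

We set $L=\log d$ and $\eta=\sqrt{B/d}$, and we let $d\to\infty$. Constants $c,C$ do not depend on $d$, $B$ or the hidden features. "With high probability" means with probability $1-o(1)$.

## 2. Problem Setting

### 2.1. Inference-time Alignment

Prompts follow $\mathcal N(0,\mathrm{Id})$, and the base policy is $\pi_{\rm ref}(\cdot\mid x)=\mathcal N(0,\mathrm{Id})$. A label is $r^\dagger=r^\circ(x,y)+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$. The regret of a policy is

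$$\mathcal R(\pi)=\mathbb E_x\Big[\max_y r^\circ(x,y)-\mathbb E_{y\sim\pi(\cdot\mid x)}r^\circ(x,y)\Big].$$

We measure its distance from the base policy in two ways:

$$\mathrm{KL}(\pi)=\mathbb E_{x,\,y\sim\pi}\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)},\qquad \mathcal C(\pi)=\mathbb E_{x,\,y\sim\pi}\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}.$$

The *KL budget* requires $\mathrm{KL}(\pi)\le B$. The *coverage budget* requires $\log\mathcal C(\pi)\le B$. The second is a constraint on the $\chi^2$-divergence, and it implies the first. Throughout, $L\le B\le d/L$.

A *$T$-round learner* chooses one policy at the start of each round, using everything it has seen. During the round, it trains on fresh prompts with responses from that policy. It may observe the internal randomness of the policy, such as the index of a mixture component. It finally outputs a policy. All $T+1$ policies must satisfy the budget. The case $T=1$ is single-step training with a freely chosen data-collection policy.

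### 2.2. Multi-Index Rewards

Let $r^\circ(z)=g(\Theta^\top z)$. The link $g:\mathbb R^m\to\mathbb R$ is fixed, and the unknown matrix $\Theta\in\mathbb R^{d\times m}$ has orthonormal columns.

**Definition 1** (Generative leap exponent; Damian et al., 2025). For a proper subspace $S\subset\mathbb R^m$, split $Z$ into $Z_S$ and $Z_{S^\perp}$ and put

$$k(S)=\min\big\{l\ge1:\ \mathbb E[H_l(Z_{S^\perp})\mid Z_S,\,g(Z)]\ne0\big\}.$$

The generative leap exponent is $k=\max_Sk(S)$.

**Assumption 2.** *The following conditions hold.*

- ***(A1)** The link $g$ is smooth, it and each of its derivatives are bounded, and $3\le k<\infty$.*
- ***(A2)** $\limsup_{|t|\to\infty}g(t)<\sup g$.*
- ***(A3)** $\bar\Theta^\top\bar\Theta\succeq\frac14\mathrm{Id}$.*

**Remark.** (A2) keeps near-optimal feature values in a bounded set. (A3) says that responses can influence every feature, and it gives $\max_yr^\circ(x,y)=\max g$. A uniformly random $\Theta$ satisfies (A3) with high probability. The link $g(t)=t^2e^{-t^2}$ satisfies (A1) and (A2) with $k=4$ (Damian et al., 2024). We omit $k\le2$, where base-policy data already give a linear rate.

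### 2.3. Noisy Gradient Learners

For single-index models, exhaustive search needs only $O(d)$ samples (Damian et al., 2024). A superlinear lower bound must therefore restrict the learner. We replace the sampling error of a minibatch average by Gaussian noise.

**Definition 3** (Noisy gradient model). A query consists of a batch size $b\ge1$ and a statistic $\phi$ of one labeled sample from the current policy. The statistic takes values in $\mathbb R^P$ with $P\le Bd$. It is scaled so that $\mathbb E\phi\phi^\top\preceq\mathrm{Id}$ when the label is replaced by independent $\mathcal N(0,\sigma^2)$ noise. The answer is

$$\mathbb E\phi+b^{-1/2}\,\mathcal N(0,\mathrm{Id}_P),$$

where the mean uses true labels and the noise is fresh. The learner *uses $n$ labels* if its batch sizes always sum to at most $n$.

The statistic may be the preconditioned gradient of any loss, for any network with at most $Bd$ trainable parameters. Queries may be adaptive within a round. The learner may know $g$, store every answer, and compute without limit between queries.

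## 3. Multi-step Feature Learning under a KL Budget

The label complexity in this section is $\alpha_{\rm KL}d$, where

$$\alpha_{\rm KL}=\max\Big\{1,\ (d/B^T)^{\frac{k-2}{1+T(k-2)}}\Big\}.$$

Equivalently, $\alpha_{\rm KL}$ is the smallest $\alpha\ge1$ such that

$$\alpha\big((\alpha B)^T/d\big)^{k-2}\ge1.\tag{1}$$

### 3.1. Algorithm

The reward model has a first layer $W\in\mathbb R^{d\times m}$ and a polynomial head. Like Nishikawa & Suzuki (2026), we collect data from a mixture that includes a Gaussian perturbation. Our perturbation is large and rare, and it acts only along the learned features.

The subroutine $\mathrm{STEP}$ takes a list of $\mathbb R^d$-valued statistics. It estimates each mean from a fresh batch of size $n_0$ and arranges the estimates as columns. It then multiplies on the right by a fresh standard Gaussian matrix with $m$ columns. To evaluate a statistic *on a component* of a mixture, we multiply it by the indicator of that component and divide by the component's probability.

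**Algorithm 1** (Multi-step training of the features)

*Input:* $m$, constants $J,J',N,C_0$, and $n_0=\lceil\alpha dL^{C_0}\rceil$ with $\alpha=\alpha_{\rm KL}$.

1. Draw $W^{(0)}\in\mathbb R^{d\times m}$ with standard Gaussian entries.
2. For $\tau=1,\dots,T$:
   - Put $M=L^{-2}\bar W^{(\tau-1)}$ and $\kappa=\min\{1/2,\,B/|M|^2\}$.
   - Define $\pi^{(\tau)}$ as follows. Draw $y_0\sim\pi_{\rm ref}$ and write $z_0=(x,y_0)$. With probability $\kappa$, use $z=z_0+Ma$ with $a\sim\mathcal N(0,\mathrm{Id}_m)$. Otherwise use $z=z_0$.
   - On the perturbed component, compute $W^{(\tau)}=\mathrm{STEP}\{(r^\dagger)^pH_{j-1}(a)_{\mathbf i}\,z_0\}$, over $1\le p,j\le J$ and all entries $\mathbf i$.
3. Keep the policy $\pi^{(T)}$ and set $W=W^{(T)}$. Repeat $m\lceil\log_2d\rceil+1$ times:
   - Take an orthonormal basis $(w_i)$ of the column span of $(W^{(T)},W)$.
   - On the unperturbed component, compute $W=\mathrm{STEP}\{(r^\dagger)^pH_j(z)[w_{i_1},\dots,w_{i_{j-1}},\cdot]\}$, over $1\le p,j\le J$ and all indices.
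4. Orthonormalize $W$. From unperturbed samples, estimate the Hermite coefficients of $r^\dagger$ in $W^\top z$ up to degree $J'$. Call the resulting polynomial $\hat r$.
5. Return Best-of-$N$ sampling from $\pi_{\rm ref}$ with reward model $\hat r$.

### 3.2. Theoretical Guarantee

**Theorem 4.** *Suppose that Assumption 2 holds, and fix $T\ge1$ and $\epsilon>0$. For suitable constants, Algorithm 1 satisfies the KL budget, uses at most $\alpha_{\rm KL}dL^C$ labels, and runs in polynomial time. With high probability, its output has regret at most $\epsilon$. This holds both with labeled samples and in the noisy gradient model.*

**Theorem 5.** *Suppose that $g$ satisfies (A1) and (A2), fix $T\ge1$, and draw $\Theta$ uniformly. There is a constant $\epsilon_0>0$, depending only on $g$, with the following property. Every $T$-round noisy gradient learner that satisfies the KL budget and uses at most $\alpha_{\rm KL}d/L^{3k+2}$ labels has regret at least $\epsilon_0$ with high probability.*

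The proofs are in Appendices A and B.

**Proof sketch.** Suppose that the learned features have squared overlap $I/d$ with the true ones. Moving a response a distance $\sqrt{d/I}$ along them changes the true features by a constant. This breaks the cancellations that make $k$ large.

Such a move costs $d/I$ in KL divergence, so it can be applied to a fraction $BI/d$ of the responses. A round with $\alpha d$ labels therefore turns $I$ into $\alpha BI$. After $T$ rounds, the squared overlap is $q=(\alpha B)^T/d$. A gradient step on unperturbed data maps $q$ to about $\alpha q^{k-1}$, so training continues unaided once (1) holds. The lower bound shows that these two sources of signal account for all that any policy can offer.

## 4. Multi-step Feature Learning under a Coverage Budget

Rare large perturbations are cheap in KL divergence but expensive in coverage. To state the resulting rate, put $\mathcal D(s)=s\max\{s,\eta\}^{k-2}$ and define

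$$s_1=\begin{cases}\eta&(k\text{ odd}),\\ \eta^2&(k\text{ even}),\end{cases}\qquad s_{\tau+1}=\alpha B\,\mathcal D(s_\tau).\tag{2}$$

Let $\alpha_{\rm cov}$ be the smallest $\alpha\ge1$ such that

$$\alpha\max\{s_T,\eta\}^{k-2}\ge1.\tag{3}$$

Appendix A.3 shows that $\alpha_{\rm cov}d=\max\{d,\ \Gamma_T(d/B)^{k/2}\}$, where

$$\Gamma_T=B^{(k-1)^{1-T}}\ \ (k\text{ odd}),\qquad \min\{B,(d/B)^{\frac1{2T}}\}\le\Gamma_T\le\min\{B,d^{\frac1T}\}\ \ (k\text{ even}).\tag{4}$$

### 4.1. Algorithm

For $m=1$, **Algorithm 2** modifies Algorithm 1 as follows. Use $\alpha=\alpha_{\rm cov}$, and let $\Sigma=\mathrm{diag}(\mathrm{Id}_{d_X},(1+\eta/2)\mathrm{Id}_{d_Y})$. In round $\tau$, put $w=W^{(\tau-1)}/|W^{(\tau-1)}|$ and $\mu_l=2^{-l-1}\sqrt B\,\bar w$. Draw $z$ from one of three components with equal probability:

- $\mathcal N(0,\mathrm{Id})$;
- $\mathcal N(0,\Sigma)$;
- $\mathcal N(\mu_l,\Sigma)$, with $l$ uniform on $\{0,\dots,\lceil\log_2d\rceil\}$.

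The last component tilts the base policy by a linear reward model and then adds Gaussian noise.

In line 2, use the statistics $(r^\dagger)^p\Sigma^{-1}(z-\mu)$ on each component $\mathcal N(\mu,\Sigma)$, including $\mu=0$. Run line 3 on $\mathcal N(0,\Sigma)$, with $H_j$ replaced by $\nabla_\mu^j\frac{d\mathcal N(\mu,\Sigma)}{d\mathcal N(0,\Sigma)}\big|_{\mu=0}$. Run line 4 on $\mathcal N(0,\mathrm{Id})$.

### 4.2. Theoretical Guarantee

**Theorem 6.** *Suppose that $g$ satisfies (A1) and (A2), and fix $T\ge1$.*

*(i) Let $m$ be arbitrary and draw $\Theta$ uniformly. Every $T$-round noisy gradient learner that satisfies the coverage budget and uses at most $\alpha_{\rm cov}d/L^{3k+2}$ labels has regret at least $\epsilon_0$ with high probability.*

*(ii) Let $m=1$, assume (A3), and fix $\epsilon>0$. For suitable constants, Algorithm 2 satisfies the coverage budget, uses at most $\alpha_{\rm cov}dL^C$ labels, and runs in polynomial time. Its regret is at most $\epsilon$ with high probability, both with labeled samples and in the noisy gradient model.*

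A policy that returns one of $N$ base responses satisfies $\pi\le N\pi_{\rm ref}$, and hence $\mathcal C(\pi)\le N$. Taking $B=O(L)$ in part (i) gives the following.

**Corollary 7.** *In the setting of Theorem 6(i), suppose that all policies select among $\mathrm{poly}(d)$ base responses and that queries have $O(dL)$ coordinates. Then regret below $\epsilon_0$ requires $d^{k/2}/L^C$ labels, for every fixed $T$.*

The table shows the resulting label complexities in the noisy gradient model for $m=1$ and $k=5$.

| Budget | $T=1$ | $T=2$ | $T=3$ |
|---|---|---|---|
| Coverage, $B=\log d$ | $d^{5/2}$ | $d^{5/2}$ | $d^{5/2}$ |
| KL, $B=\log d$ | $d^{7/4}$ | $d^{10/7}$ | $d^{13/10}$ |
| Coverage, $B=\sqrt d$ | $d^{7/4}$ | $d^{11/8}$ | $d^{41/32}$ |
| KL, $B=\sqrt d$ | $d^{11/8}$ | $d$ | $d$ |

For $B=d^\beta$ with $0<\beta<1$, the exponent of $\Gamma_T$ decays geometrically in $T$ when $k$ is odd. It decays only like $1/T$ when $k$ is even.

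**Proof sketch.** Within the coverage budget, a policy can change the variance of every response coordinate by order $\eta$. It can also move its mean a distance of order $\sqrt B$. If this moves the true feature by $\sqrt s$, the squared gradient signal is about $\mathcal D(s)$, which leads to (2). For odd $k$, the variance change alone creates a signal. For even $k$, it only amplifies an existing one.

For the lower bound, we represent an arbitrary policy as a bounded displacement of a Gaussian. Any large set of hidden features supports a law that is sub-Gaussian around a short mean. Expanding around that mean shows that no policy obtains more signal than $\mathcal D$ allows.

## 5. Conclusion

For Gaussian multi-index rewards satisfying Assumption 2, we determined the label complexity of noisy-gradient alignment under a KL budget, for every fixed number of rounds. Policy updates let a weak estimate of the features produce data from which a better estimate is easy to compute. Coverage constraints limit this effect much more strongly, and we determined the limit for single-index rewards.

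**Limitation and future work.** The lower bounds concern Definition 3 and do not cover all polynomial-time algorithms. Actual SGD noise can behave differently from idealized noise (Barzilai & Shamir, 2026). Our algorithms transform labels and perturb response vectors directly, so they are not plain SGD on the squared loss. We do not determine the coverage-constrained rate for $m>1$ or the dependence on the target regret. Our model also differs from the Besov setting of Nishikawa & Suzuki (2026), and we make no claim about optimal rates there.

# A. Proofs of the Upper Bounds

Put $f_p(t)=\mathbb E(g(t)+\xi)^p$ and $\Phi_p(u)=\mathbb Ef_p(u+Z)$. Every derivative of $\Phi_p$ is bounded. Let $\mathcal T_{p,j}=\nabla^j\Phi_p(0)=\mathbb E[f_p(Z)H_j(Z)]$. For $Q\succeq0$, define the symmetric matrix $\mathcal I(Q)$ by

$$e^\top\mathcal I(Q)e=\sum_{1\le p,j\le J}\big\langle\mathcal T_{p,j}[e],\ Q^{\otimes(j-1)}\mathcal T_{p,j}[e]\big\rangle.$$

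This map is monotone, and $\mathcal I(Q/4)\succeq4^{-J}\mathcal I(Q)$. The *overlap* of a matrix $W$ is $Q(W)=\Theta^\top P_{\mathrm{span}(W)}\Theta$.

## A.1. Auxiliary Lemmas

**Lemma 8.** *Suppose that the means of the statistics in $\mathrm{STEP}$ are the columns of $\Theta D$. Suppose also that the second-moment matrices of their estimation errors sum to at most $(C/b)\mathrm{Id}$. Write the output as $\Theta D\Omega+\Xi$, where $\Omega$ is the Gaussian matrix. With probability $1-O(L^{-2})$,*

$$\|\Xi\|\le L\sqrt{d/b},\qquad \|\Theta^\top\Xi\|,\ \|\bar\Theta^\top\Xi\|\le L/\sqrt b,\qquad L^{-4}DD^\top\preceq D\Omega\Omega^\top D^\top\preceq L\,DD^\top.$$

*Proof.* We have $\mathbb E\,\Xi\Xi^\top\preceq(Cm/b)\mathrm{Id}$, so Markov's inequality gives the bounds on $\Xi$. The matrix $D\Omega$ has the law of $(DD^\top)^{1/2}\Omega'$, where $\Omega'$ is a standard Gaussian $m\times m$ matrix. The least singular value of $\Omega'$ is below $L^{-2}$ with probability $O(L^{-2})$, and the largest has a Gaussian tail. $\square$

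The conditional moments of $r^\dagger$ are bounded. So for a constant number of our statistics on a component of probability $\kappa$, the hypothesis holds with $b=\kappa n_0$. This is true both for sample averages and, after rescaling the statistics, for Definition 3. The proofs use no other property of the estimation errors.

**Lemma 9.** *If $J$ is a large enough constant, there is an orthogonal decomposition $\mathbb R^m=V_1\oplus\cdots\oplus V_h$ with the following property. For $S_i=V_1\oplus\cdots\oplus V_i$, $0\le i<h$ and $0<a\le1$,*

$$\mathcal I(P_{S_i}+aP_{V_{i+1}})\succeq c\,(P_{S_i}+a^{k-1}P_{V_{i+1}}).$$

*In particular, $\mathcal I(\mathrm{Id})\succeq c\,\mathrm{Id}$.*

*Proof.* Start from $S_0=\{0\}$. Given $S=S_i\ne\mathbb R^m$, let $l=k(S)\le k$. Polynomials are dense in $L^2$ of the law of $(Z_S,g(Z))$, and each power of $g$ is a linear combination of the $f_p$. Hence there are $p$, $j$ and unit vectors $u_1,\dots,u_{j-l}\in S$ such that $\mathcal U=\mathcal T_{p,j}[u_1,\dots,u_{j-l}]$ has a nonzero restriction $\mathcal U'$ to $(S^\perp)^{\otimes l}$. Take $J\ge p,j$.

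Let $V=V_{i+1}$ be the orthogonal complement in $S^\perp$ of $\{e\in S^\perp:\mathcal U'[e]=0\}$. By symmetry, $\mathcal U'\in V^{\otimes l}$. For every $e\in\mathbb R^m$, it follows that

$$e^\top\mathcal I(P_S+aP_V)e\ge a^{l-1}\big|P_V^{\otimes(l-1)}\mathcal U[e]\big|^2\ge a^{k-1}\big(c|P_Ve|^2-C|P_Se|^2\big).$$

By monotonicity and the previous stage with $a=1$, the left side is also at least $c|P_Se|^2$. A convex combination of these two bounds proves the claim. $\square$

Let $\psi(X)=X(\mathrm{Id}+X)^{-1}$, which is operator monotone on $X\succeq0$. Let $\Lambda=n_0/(2L^6d)$.

**Lemma 10.** *Suppose that $Q(W^{(T)})\succeq q\,\mathrm{Id}$ with $q\ge2/d$. Let $Q$ and $Q^+$ be the overlaps of $(W^{(T)},W)$ before and after one pass through line 3, and let $W^+$ be the new matrix. With probability $1-O(L^{-2})$,*

$$Q(W^+)\succeq\psi(\Lambda\mathcal I(Q))-\tfrac1d\mathrm{Id},\qquad Q^+\succeq\tfrac12\psi(\Lambda\mathcal I(Q))+\tfrac q4\mathrm{Id}.$$

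*Proof.* The means of the statistics are $\Theta\,\mathcal T_{p,j}[\Theta^\top w_{i_1},\dots,\Theta^\top w_{i_{j-1}},\cdot]$. Thus $DD^\top=\mathcal I(Q)$.

Put $\tilde D=\Theta^\top W^+$, $\delta^2=L^2d/n_0$ and $X=\tilde D\tilde D^\top/\delta^2$. Lemma 8 gives

$$X\succeq\Lambda\mathcal I(Q)-\tfrac1d\mathrm{Id},\qquad (W^+)^\top W^+\preceq\tilde D^\top\tilde D+\delta^2\mathrm{Id}.$$

By the second inequality, the projection onto the span of $W^+$ dominates $W^+(\tilde D^\top\tilde D+\delta^2\mathrm{Id})^{-1}(W^+)^\top$. Hence $Q(W^+)\succeq\psi(X)\succeq\psi(X+\mathrm{Id}/d)-\mathrm{Id}/d$, which proves the first claim. The matrix $Q^+$ dominates both $Q(W^+)$ and $q\,\mathrm{Id}$, so it dominates their average. $\square$

**Lemma 11.** *Suppose that line 3 ends with $Q(W)=\mathrm{Id}-o(1)$. For suitable constants $N$ and $J'$, the output satisfies both budgets and has regret at most $\epsilon$ with high probability.*

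*Proof.* After orthonormalization, $\|\Theta-WO\|=o(1)$ for some orthogonal matrix $O$. The link is Lipschitz, and the space of polynomials of degree at most $J'$ is rotation invariant. The finitely many coefficients are estimated with error $o(1)$. Therefore $\|\hat r-r^\circ\|_{L^2(\gamma)}$ is at most the degree-$J'$ approximation error of $g$, plus $o(1)$.

The regret of Best-of-$N$ is at most

$$\mathbb E\Big[\max g-\max_{i\le N}r^\circ(x,y_i)\Big]+2\sqrt N\,\|\hat r-r^\circ\|_{L^2(\gamma)}.$$

Given $x$, the features are Gaussian with covariance between $\mathrm{Id}/4$ and $\mathrm{Id}$. Their conditional mean has second moment at most $m$. So the first term tends to zero as $N\to\infty$, uniformly in $\Theta$. Choose $N$ first and then $J'$. Both budgets hold because $\log N\le B$ for large $d$. $\square$

## A.2. Proof of Theorem 4

Convexity gives $\mathrm{KL}(\pi^{(\tau)})\le\kappa|M|^2/2\le B$. There are $O(L)$ batches, and each statistic is computed in $O(d)$ operations. It remains to bound the regret.

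**Policy rounds.** Let $b_0=1$, and let $b_\tau=\kappa n_0$ in round $\tau$. We claim that there are constants $c_\tau$, independent of $C_0$, such that with high probability:

- the singular values of $\Theta^\top W^{(\tau)}$ and $\bar\Theta^\top W^{(\tau)}$ lie in $[L^{-c_\tau},L]$;
- $\|W^{(\tau)}\|\le L(1+\sqrt{d/b_\tau})$;
- $b_\tau\ge L^{C_0}\min\{d/2,(\alpha B)^\tau\}$ if $\tau\ge1$.

For $\tau=0$, this follows from the Gaussian initialization and (A3). Assume the claim for $\tau-1$. Then $|M|^2\le\max\{1,d/b_{\tau-1}\}$, so

$$b_\tau\ge\min\{n_0/2,\ \alpha BL^{C_0}b_{\tau-1}\}.$$

This proves the third item.

Put $K=\Theta^\top M=L^{-2}\bar\Theta^\top W^{(\tau-1)}$, with columns $K_i$. Gaussian integration by parts in $z_0$ and $a$ shows that the means in line 2 are

$$\Theta\,\big(\mathbb E\nabla^j\Phi_p(Ka)\big)[K_{i_1},\dots,K_{i_{j-1}},\cdot].$$

Since $\|K\|\le1/L$, the tensor in parentheses is $\mathcal T_{p,j}+o(1)$. Lemma 9 then gives

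$$cL^{-2J(c_{\tau-1}+2)}\mathrm{Id}\preceq DD^\top\preceq C\,\mathrm{Id}.$$

For large $C_0$, the error $L/\sqrt{b_\tau}$ in Lemma 8 is negligible compared with the least singular value of $D\Omega$. That lemma and $\bar\Theta^\top\Theta\succeq\mathrm{Id}/4$ give the first two items.

For a unit vector $e$, we have $e^\top Q(W)e\ge|W^\top\Theta e|^2/\|W\|^2$. So for large $C_0$,

$$Q(W^{(T)})\succeq q\,\mathrm{Id},\qquad q=\min\{L^{-c'},(\alpha B)^T/d\}\ge2/d,$$

where $c'$ does not depend on $C_0$. By (1), increasing $C_0$ also ensures that $\Lambda q^{k-2}\to\infty$.

**Training under the last policy.** Suppose that $Q\succeq\frac14(P_{S_i}+aP_{V_{i+1}})$ with $q\le a\le1$. Lemma 9 gives $\Lambda\mathcal I(Q)\succeq P_{S_i}+\min\{1,2a\}P_{V_{i+1}}$. Lemma 10 then gives

$$Q^+\succeq\tfrac14\big(P_{S_i}+\min\{1,2a\}P_{V_{i+1}}\big)+\tfrac q4\mathrm{Id}.$$

Thus $a$ reaches $1$ within $\lceil\log_2d\rceil$ passes, and the last term starts the next stage with $a=q$. After $m\lceil\log_2d\rceil$ passes, $Q\succeq\mathrm{Id}/4$. The final pass gives $Q(W)=\mathrm{Id}-o(1)$, by the first part of Lemma 10. The failure probabilities of these passes sum to $O(1/L)$. Lemma 11 completes the proof. $\square$

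## A.3. Proof of (4) and Theorem 6(ii)

**The recursion.** Put $\Gamma=\alpha B\eta^{k-2}$, so that $\alpha d=\Gamma(d/B)^{k/2}$. The ratios $y_\tau=s_{\tau+1}/s_\tau$ satisfy

$$y_\tau=\Gamma\max\{s_\tau/\eta,1\}^{k-2},$$

and (3) says that $y_T\ge B$. Let $\Gamma_T$ be the least $\Gamma$ for which this holds. It fails when $\Gamma<1$. So under (3), both $s_\tau$ and $y_\tau$ are nondecreasing.

For odd $k$, we have $y_1=\Gamma$ and $y_{\tau+1}=y_\tau^{k-1}$. For even $k$, we have $y_T\ge\max\{\Gamma,\Gamma^T\eta\}$, and $y_T=\Gamma$ whenever $\Gamma^T\eta\le1$. These facts give (4).

**The budget.** For $|\mu|^2\le B/4$, the component $\mathcal N(\mu,\Sigma)$ has coverage

$$(1-\eta^2/4)^{-d_Y/2}\exp\big(|\mu|^2/(1-\eta/2)\big)\le e^B.$$

Coverage is convex, so the mixture satisfies the budget.

**The signal.** Write $\theta=\Theta$. Choose $p\le J$ with $\Phi_p^{(k)}(0)\ne0$. The derivatives of orders $1,\dots,k-1$ vanish at zero. Put $\tilde\Phi(u)=\mathbb E\Phi_p(u+\sqrt vZ)$, where $v=\eta|\bar\theta|^2/2\in[\eta/8,\eta/2]$. On $\mathcal N(\mu,\Sigma)$, the statistic in line 2 has mean $\tilde\Phi'(\langle\theta,\mu\rangle)\theta$.

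Let $j=1$ for odd $k$ and $j=2$ for even $k$, so that $k-j$ is even. Taylor's theorem gives

$$\tilde\Phi^{(j)}(u)=\frac{\Phi_p^{(k)}(0)}{(k-j)!}\,\mathbb E(u+\sqrt vZ)^{k-j}+O\big((u^2+v)^{(k-j+1)/2}\big).$$

On a fixed interval $|u|\le u_0$, this derivative therefore has constant sign and modulus at least $c\max\{u^2,\eta\}^{(k-j)/2}$. Integrating when $k$ is even, we obtain in both cases

$$\tilde\Phi'(u)^2+\tilde\Phi'(0)^2\ge c\,\mathcal D(u^2)\qquad(|u|\le u_0).\tag{5}$$

For odd $k$, we also have $\tilde\Phi'(0)^2\ge c\,\mathcal D(\eta)$.

**Policy rounds.** We claim that in round $\tau$,

$$|D|^2\ge cL^{-k}\mathcal D(\min\{1,s_\tau\}).$$

For $\tau=1$ and odd $k$, this was just shown. For even $k$, the initialization gives $B\langle\bar\theta,w\rangle^2\ge\eta^2/L$ with high probability. We then apply (5) at the largest scale with $|\langle\theta,\mu_l\rangle|\le u_0$.

Assume the claim in round $\tau$. Lemma 8 applies with $b=n_0/L^2$. Since $\alpha d\,\mathcal D(s_1)\ge\Gamma\ge1$, the projected errors are negligible for large $C_0$. The normalized output $w$ therefore satisfies

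$$\langle\theta,w\rangle^2,\ \langle\bar\theta,w\rangle^2\ \ge\ c\min\Big\{1,\frac{|D|^2b}{L^6d}\Big\}\ \ge\ \min\{c,\ s_{\tau+1}/B\}.$$

Applying (5) in the same way proves the claim in round $\tau+1$.

**Training under the last policy.** Since $s_{T+1}\ge Bs_T$, we have $Q(W^{(T)})\ge q:=\min\{c,s_T\}\ge2/d$. Lemma 10 holds with $\mathcal I$ formed from the mollified functions. Its term $j=k$, together with $j=2$ when $k$ is even, gives $\mathcal I(a/4)\ge c\,\mathcal D(a)$ for $a\in[q,1]$. For odd $k$, this uses $q\ge\eta$.

By (3), $\Lambda\mathcal D(a)/a\to\infty$ uniformly on $[q,1]$. The doubling argument of Appendix A.2 now gives $Q(W)=1-o(1)$, and Lemma 11 applies. There are again $O(L)$ batches. $\square$

# B. Proofs of the Lower Bounds

## B.1. Policies as Displacements of a Gaussian

Choose $S$ with $k(S)=k$, and rotate $\mathbb R^m$ so that $S$ is a coordinate subspace. Condition on the corresponding columns $\Theta_S$. Put $t=\Theta_S^\top z$, and let $z'$ be the component of $z$ orthogonal to those columns.

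From now on, $\Theta$ denotes the remaining columns and $\lambda$ denotes their uniform law. We keep the letters $d$ and $m$ for the reduced dimensions, which affects only constants.

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. The *null oracle* uses labels with density $\mathbb E_Z\varphi(r-g(t,Z))$. It does not depend on $\Theta$. Define

$$F(u)=F(u;t,r)=\frac{\varphi(r-g(t,u))-\mathbb E_Z\varphi(r-g(t,Z))}{\varphi(r)}.$$

For a query $\phi$, the true mean minus the null mean is

$$\Delta(\Theta)=\mathbb E[\phi\,F(\Theta^\top z')].$$

Here and below, $\mathbb E$ draws a sample from the policy and an independent label $r\sim\varphi$. We use three facts.

- The scaling of $\phi$ gives $|\mathbb E[\phi X]|\le\|X\|_{L^2}$ for every scalar $X$.
- By (A1), $F$ and its derivatives in $u$ up to order $k$ are bounded by $\bar F(r)=Ce^{C|r|}$, which lies in $L^2(\varphi)$.
- Since $k(S)=k$, each function $F(\cdot\,;t,r)$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree below $k$.

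**Lemma 12.** *For every policy within the budget, the sample can be coupled with a standard Gaussian $G$, independent of $(t,r)$, and a vector $U$ such that:*

- *under the KL budget, $z'=G+U$ and $\mathbb E|U|^2\le2B$;*
- *under the coverage budget, $|U|\le C\sqrt B$ always, and $z'=G+U$ with probability at least $1-3d^{-5k}$.*

*Proof.* We couple the conditional law $\mu_t$ of $z'$ given $t$ with $\gamma$, independently of $r$. Optimal couplings for continuous costs can be chosen measurably (Villani, 2009, Corollary 5.22).

Under the KL budget, the chain rule gives $\mathbb E\,\mathrm{KL}(\mu_t\|\gamma)\le B$. Now apply the inequality $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ of Talagrand (1996).

Under the coverage budget, let $\delta=d^{-5k}$. Let $w(t)$ be the density of $t$ relative to $\gamma$, and let $c(t)=\int(d\mu_t/d\gamma)^2d\gamma$. Then $\mathbb E[c(t)w(t)]\le e^B$ and $\mathbb P(w(t)<\delta)\le\delta$. So $c(t)\le e^B/\delta^2$ outside an event of probability $2\delta$.

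For such $t$, any closed set $E$ with $\mu_t(E)>\delta$ has $\gamma(E)\ge\delta^4e^{-B}$, by Cauchy–Schwarz. Its $\rho$-neighborhood $E^\rho$ satisfies $\gamma(E)(1-\gamma(E^\rho))\le e^{-\rho^2/4}$ (Maurey, 1991). With $\rho=2\sqrt{B+5\log(1/\delta)}\le C\sqrt B$, we get

$$\mu_t(E)\le\gamma(E^\rho)+\delta\quad\text{for every closed }E.$$

By Strassen (1965), this is equivalent to the existence of a coupling with $\mathbb P(|z'-G|>\rho)\le\delta$. An optimal coupling for the cost $\min\{1,(|z'-G|-\rho)_+\}$ thus has $\mathbb P(|z'-G|>\rho+1)\le\delta$. Set $U=(z'-G)\mathbf 1\{|z'-G|\le\rho+1\}$. $\square$

Define the seminorm $\|\Theta\|_\pi=(\mathbb E|\Theta^\top U|^p)^{1/p}$, with $p=2$ under the KL budget and $p=L$ under the coverage budget. Linear functions on the unit sphere are sub-Gaussian with variance proxy $1/d$ times their squared norm. For $I\ge L$, Minkowski's integral inequality therefore bounds the $L^I(\lambda)$-norm of $\|\Theta\|_\pi$ by $C\sqrt{BI/d}$. Markov's inequality gives a constant $C_1$ such that

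$$\lambda\{\|\Theta\|_\pi^2>C_1\eta^2I\}\le e^{-I}.\tag{6}$$

## B.2. Large Sets of Features

The next lemma is in the spirit of the density-restoring arguments of Göös et al. (2016).

**Lemma 13.** *If $\lambda(A)\ge e^{-I}$, there is a probability measure $\nu$ on $A$, with mean $\Theta_0$, such that for all matrices $h$ and all events $E$,*

$$|\Theta_0|^2\le8mI/d,\qquad \mathbb E_\nu e^{\langle h,\Theta-\Theta_0\rangle}\le e^{m|h|^2/d},\qquad \nu(E)\le e^{3I}\sqrt{\lambda(E)}.$$

*Proof.* Let $\Psi(h)=\log\int_Ae^{\langle h,\Theta\rangle}d\lambda$. Hölder's inequality over the columns gives $\Psi(h)\le m|h|^2/(2d)$. So $\Psi(h)-m|h|^2/d$ has a maximizer $h^*$. Comparison with $h=0$ gives $\Psi(h^*)\ge-I$ and $m|h^*|^2/d\le2I$.

Let $d\nu=\mathbf 1_Ae^{\langle h^*,\Theta\rangle-\Psi(h^*)}d\lambda$ and $\Theta_0=2mh^*/d$. The first bound is immediate. Maximality gives

$$\Psi(h^*+h)-\Psi(h^*)\le\langle h,\Theta_0\rangle+m|h|^2/d.$$

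This is the second bound, and it forces $\Theta_0$ to be the mean of $\nu$. The third bound follows from Cauchy–Schwarz. $\square$

**Lemma 14.** *Let $L^2\le I\le d$ and $s=I/d$. Let $\nu$ be a probability measure with $\nu(E)\le2e^{3I}\sqrt{\lambda(E)}$ for all $E$. Let $0\le j\le k$, and let $\Pi$ be an orthogonal projection in $L^2(\nu)$ of rank $\varrho\le CBd^{j+1}$. Suppose that $|f(u;t,r)|\le\bar F(r)$, and that $f$ is orthogonal in $u$ to all polynomials of degree below $l$, where $1\le l\le k$. Then*

$$\mathbb E\,\big\|\Pi f(\Theta^\top G)\big\|_{L^2(\nu)}^2\le C\sum_{a=0}^ls^{l-a}\eta^{2\lfloor(a-j)/2\rfloor},\tag{7}$$

*where $\Pi$ acts on the variable $\Theta$.*

*Proof.* For a tensor-valued function $V(\Theta)$, let $\mathsf N(V)^2$ be the sum of the $\varrho$ largest eigenvalues of $\mathbb E_\nu VV^\top$. This matrix has the same nonzero eigenvalues as the kernel $\langle V(\Theta),V(\Theta')\rangle$ on $L^2(\nu)$. Ky Fan's principle therefore gives

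$$\mathsf N(V)^2=\sup_R\sum_\iota\langle V_\iota,RV_\iota\rangle_{L^2(\nu)}.$$

Here $V_\iota$ are the entries of $V$, and $R$ ranges over operators with $0\preceq R\preceq\mathrm{Id}$ and $\mathrm{tr}\,R\le\varrho$. In particular, $\mathsf N$ is a seminorm.

If $|V'|\le1$ pointwise, then $\mathsf N(V\otimes V')\le\mathsf N(V)$. Indeed, view the entries of $V'$ as multiplication operators. Then $\sum_\iota V'_\iota RV'_\iota$ satisfies the same constraints as $R$.

*Step 1: reduction to one tensor power.* Fix $(t,r)$ and expand $f=\sum_{i\ge l}\langle f_i,H_i\rangle/\sqrt{i!}$ with symmetric tensors $f_i$. Orthogonality in $G$ gives

$$\mathbb E_G\|\Pi f(\Theta^\top G)\|_{L^2(\nu)}^2\le\sum_{i\ge l}\mathsf N(\Theta^{\otimes i}f_i)^2.$$

Fix a basis $(e_\beta^{\otimes l})$ of the symmetric $l$-tensors on $\mathbb R^m$, with unit vectors $e_\beta$. We can write $f_i=\sum_\beta e_\beta^{\otimes l}\otimes f_{i,\beta}$ with $|f_{i,\beta}|\le C|f_i|$, where $C$ does not depend on $i$. Since $\Theta$ is an isometry,

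$$\mathsf N(\Theta^{\otimes i}f_i)\le C|f_i|\max_\beta\mathsf N\big((\Theta e_\beta)^{\otimes l}\big).$$

Also $\sum_i|f_i|^2\le\bar F(r)^2$. It suffices to bound $\mathsf N(\theta^{\otimes l})^2$ by the right side of (7), where $\theta=\Theta e_\beta$.

*Step 2: uniform vectors.* Let $\Pi'$ be a projection on the symmetric tensors that attains $\mathsf N(\theta^{\otimes l})^2=\mathbb E_\nu|\Pi'\theta^{\otimes l}|^2$ and has rank at most $\varrho$. For a uniform unit vector $\vartheta$, split $\vartheta^{\otimes a}=\sum_\ell Y_{a,\ell}(\vartheta)$ into spherical harmonics. Only degrees $\ell\le a$ with $a-\ell$ even occur.

The second-moment matrix of $Y_{a,\ell}$ has rank at most $d^\ell$. By the Funk–Hecke and Rodrigues formulas, its nonzero eigenvalues equal

$$\frac{a!}{(a-\ell)!}\,\frac{\mathbb E[\vartheta_1^{a-\ell}(1-\vartheta_1^2)^\ell]}{(d-1)(d+1)\cdots(d+2\ell-3)}\le Cd^{-(a+\ell)/2}.$$

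Let $X_{a,\ell}(\vartheta)$ be the operator norm of the map $V\mapsto\Pi'(Y_{a,\ell}(\vartheta)\otimes V)$ on $(l-a)$-tensors. It is at most $|Y_{a,\ell}|$. It is also at most the Hilbert–Schmidt norm of the map, whose mean square is $\mathrm{tr}\big(\Pi'(\mathbb E\,Y_{a,\ell}Y_{a,\ell}^\top\otimes\mathrm{Id})\big)$. Hence

$$\mathbb EX_{a,\ell}^2\le Cd^{-(a-\ell)/2}\min\{1,Bd^{j+1-\ell}\}\le C\eta^{2\lfloor(a-j)/2\rfloor}.$$

To check the last inequality, use $1/d\le\eta^2$. If $\ell\le j+1$, the integer $(a-\ell)/2$ is at least $\lfloor(a-j)/2\rfloor$. If $\ell\ge j+2$, then $Bd^{j+1-\ell}\le\eta^{\ell-j}$.

*Step 3: transfer to $\nu$.* We adapt the isoperimetric argument for Gaussian chaos (Ledoux & Talagrand, 1991, Chapter 3). By Markov's inequality, all the bounds $X_{a,\ell}^2\le C\eta^{2\lfloor(a-j)/2\rfloor}$ hold on a set of uniform measure at least $1/2$.

By concentration on the sphere, the points farther than $C'\sqrt s$ from this set have uniform measure at most $2e^{-cC'^2I}$. For large $C'$, their $\nu$-probability is at most $e^{-I}$. Every other point has the form $\theta=\vartheta+v$, with $\vartheta$ in the set and $|v|\le C'\sqrt s$. Expanding $(\vartheta+v)^{\otimes l}$ gives the required bound. The exceptional event adds at most $e^{-L^2}\le s^l$. $\square$

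## B.3. The Signal in One Query

**Lemma 15.** *Fix a policy and a query. Let $L^2\le I\le d$ and $s=I/d$.*

*(i) Under the KL budget, outside a set of measure at most $e^{-I}$,*

$$|\Delta(\Theta)|^2\le C\big(\|\Theta\|_\pi^2+\eta^2+s^{k-1}\big).$$

*(ii) Under the coverage budget, if $s\ge s_1$, then*

$$\lambda\big\{\|\Theta\|_\pi^2\le C_1s,\ \ |\Delta(\Theta)|^2>CL^k\mathcal D(s)\big\}\le e^{-I}.$$

*Proof of (i).* Put $\Delta_0(\Theta)=\mathbb E[\phi F(\Theta^\top G)]$. The derivative bound on $F$ gives $|\Delta-\Delta_0|\le C\|\Theta\|_\pi$.

Suppose that $A=\{|\Delta_0|^2>C'(\eta^2+s^{k-1})\}$ has measure greater than $e^{-I}$. Take $\nu$ from Lemma 13 and put $v=\Delta_0/|\Delta_0|$. Let $\Pi$ project in $L^2(\nu)$ onto the span of the $P$ coordinates of $v$. Then

$$\mathbb E_\nu|\Delta_0|=\mathbb E\,\mathbb E_\nu\big[\langle v,\phi\rangle\,\Pi F(\Theta^\top G)\big].$$

We have $\mathbb E\langle v,\phi\rangle^2\le1$ for each $\Theta$. Cauchy–Schwarz and Lemma 14, with $j=0$ and $l=k$, give $(\mathbb E_\nu|\Delta_0|)^2\le C(s^{k-1}+\eta^2)$. For large $C'$, this contradicts the definition of $A$.

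*Proof of (ii).* Suppose that the set has measure greater than $e^{-I}$. Take $\nu$ and $\Theta_0$ from Lemma 13, and put $\zeta=\Theta-\Theta_0$. Convexity gives $\|\Theta_0\|_\pi\le C\sqrt s$. Since $\zeta$ is sub-Gaussian and $|U|\le C\sqrt B$, we have $\mathbb E_\nu\|\zeta\|_\pi^L\le(C\sqrt L\,\eta)^L$.

Condition $\nu$ on the event $\|\zeta\|_\pi\le2C\sqrt L\,\eta$, which has probability at least $1/2$, and keep $\Theta_0$ unchanged. Lemma 14 applies to the conditioned measure. Put $v=\Delta/|\Delta|$.

Replacing $z'$ by $G+U$ changes $\Delta$ by $O(d^{-5k/2})$. Expand $F(\Theta^\top G+\Theta^\top U)$ to order $k-2$ in $\Theta^\top U$. The remainder has squared $L^2$-norm at most $Cs^{k-1}\le C\mathcal D(s)$. Substitute $\Theta^\top U=\Theta_0^\top U+\zeta^\top U$. Up to these errors, $\mathbb E_\nu|\Delta|$ is a bounded linear combination of terms

$$\mathcal J=\mathbb E\,\mathbb E_\nu\big[\langle v,\phi\rangle\,X\,f(\Theta^\top G)\big],\qquad 0\le j\le i\le k-2.$$

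Here $X$ is a product of $i-j$ entries of $\Theta_0^\top U$ and $j$ entries of $\zeta^\top U$. The function $f$ is an $i$-th partial derivative of $F$. By Gaussian integration by parts, it is orthogonal to polynomials of degree below $k-i$.

For every sample, the function $\Theta\mapsto\langle v,\phi\rangle X$ lies in one fixed space. This space is spanned by products of one coordinate of $v$ and $j$ entries from specified columns of $\zeta$, so its dimension is at most $Pd^j$. Let $\Pi$ be the projection onto it. We may replace $f$ by $\Pi f$ in $\mathcal J$, and Cauchy–Schwarz gives

$$\mathcal J^2\le\mathbb E_\nu\mathbb E\big[X^2(\Pi f)^2\big].$$

For each $\Theta$, Markov's inequality gives $X^2\le Cs^{i-j}(L\eta^2)^j$ outside an event of probability $2d^{-5k}$. This event is independent of $r$. On it we use $X^2\le Cd^k$ and $(\Pi f)^2\le\bar F(r)^2\sum_\iota e_\iota(\Theta)^2$, where $(e_\iota)$ is an orthonormal basis of the space. The sum has $\nu$-mean at most $Pd^j\le Cd^k$. So the exceptional event contributes $O(d^{-3k})$.

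Apply Lemma 14 with $l=k-i$, and write $e=a+j\le k$. We obtain

$$\mathcal J^2\le CL^k\sum_{e=0}^ks^{k-e}\eta^{2\lfloor e/2\rfloor}+O(d^{-3k}).$$

Every term with $e<k$ is at most $\mathcal D(s)$. The term $e=k$ equals $s_1\eta^{k-2}$, which is also at most $\mathcal D(s)$. All the errors are negligible, because $\mathcal D(s)\ge\eta^k\ge d^{-k/2}$. Thus $(\mathbb E_\nu|\Delta|)^2\le CL^k\mathcal D(s)$. This is a contradiction when the constant in the statement is large enough. $\square$

## B.4. From One Query to Regret

**Lemma 16.** *There is $\epsilon_0>0$, depending only on $g$, such that every policy within either budget satisfies $\lambda\{\Theta:\mathcal R(\pi)<\epsilon_0\}\le e^{-d/L}$.*

*Proof.* By (A2), there are $R_0,\delta_0>0$ such that $g\le\max g-\delta_0$ outside the ball of radius $R_0$. Put $p_0=\mathbb P(|\mathcal N(0,1)|>2R_0+1)$ and $\epsilon_0=\delta_0p_0/3$.

Suppose that the claim fails, and apply Lemma 13 with $I=d/L$. Let $\theta$ and $\theta'$ be the first columns of two independent draws from $\nu$. The mean of $|\theta-\theta'|^2$ tends to $2$, and this quantity is at most $4$. The mean of $\mathbb E\langle\theta-\theta',U\rangle^2$ is $O(B/d)=o(1)$. Hence some pair has $|\theta-\theta'|\ge1$ and $\mathbb E\langle\theta-\theta',U\rangle^2=o(1)$.

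For this pair, $|\langle\theta-\theta',z'\rangle|>2R_0$ with probability at least $p_0-o(1)$. On that event, at least one of the two rewards is at most $\max g-\delta_0$. The two regrets therefore sum to at least $\delta_0(p_0-o(1))>2\epsilon_0$, a contradiction. $\square$

**Lemma 17.** *Let $n\le\mathrm{poly}(d)$ and $L^2\le I_0\le\dots\le I_T\le d/L$. Suppose that for every $\tau\in\{1,\dots,T\}$, every policy within the budget and every query,*

$$\lambda\big\{\|\Theta\|_\pi^2\le C_1\eta^2I_{\tau-1},\ \ |\Delta(\Theta)|^2>I_\tau/(2n)\big\}\le e^{-I_\tau}.\tag{8}$$

*Then every $T$-round noisy gradient learner using $n$ labels has regret at least $\epsilon_0$ with high probability.*

*Proof.* Assign a bad set and a level to each action of the learner.

- The choice of the policy in round $\tau$ has level $I_{\tau-1}$ and the bad set in (6).
- A query in round $\tau$ has level $I_\tau$ and the bad set in (8).
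- The output has level $d/L$ and the bad set in Lemma 16.

A bad set of level $I$ has measure at most $e^{-I}$. It is determined by the earlier answers and the learner's randomness.

Fix an index $i$ and a level $I$. Let $E_\Theta$ be the event that action $i$ has level $I$ and is the first action whose bad set contains $\Theta$. On $E_\Theta$, the earlier queries satisfy $\sum b|\Delta(\Theta)|^2\le I/2$.

Let $\mathcal L$ be the likelihood ratio of their answers, for the true oracle against the null oracle. Since the noise is Gaussian, $\mathcal L^2\exp(-\sum b|\Delta(\Theta)|^2)$ is a martingale with mean one under the null. Cauchy–Schwarz gives

$$\mathbb P_\Theta(E_\Theta)\le e^{I/4}\,\mathbb P_{\rm null}(E_\Theta)^{1/2}.$$

Under the null, the actions are independent of $\Theta$. By Jensen's inequality, the $\lambda$-average of the right side is at most $e^{I/4-I/2}\le e^{-L^2/4}$.

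There are at most $(n+T+1)(T+2)$ pairs $(i,I)$. So with high probability no bad set contains $\Theta$, including the bad set of the output. $\square$

## B.5. Proof of Theorems 5 and 6(i)

Let $\alpha$ be $\alpha_{\rm KL}$ or $\alpha_{\rm cov}$, and let $n\le\alpha d/L^{3k+2}$. We verify the hypotheses of Lemma 17.

**Nearly linear rates.** If $\alpha<L^{3k}$, then $n\le d/L^2$. Take $I_\tau=d/L$ for all $\tau$. Since $|\Delta|\le\|\bar F\|_{L^2}\le C$, the sets in (8) are empty.

Now assume $\alpha\ge L^{3k}$. By continuity and minimality, equality holds in (1) or (3), respectively.

**KL budget.** Take $I_\tau=L^2(\alpha B)^\tau$. Then $I_T=L^2d\,\alpha^{-1/(k-2)}\le d/L$. Apply Lemma 15(i) with $I=I_\tau$. Outside its exceptional set, the bound $\|\Theta\|_\pi^2\le C_1\eta^2I_{\tau-1}$ implies

$$|\Delta|^2\le C\big(\eta^2I_{\tau-1}+(I_\tau/d)^{k-1}\big)\le CL^{2k-4}\frac{I_\tau}{\alpha d}\le\frac{I_\tau}{2n}.$$

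This proves (8).

**Coverage budget.** Take $I_\tau=L^2s_{\tau+1}/\eta^2$. Then $I_0\ge L^2$. By Appendix A.3, $1\le I_\tau/I_{\tau-1}\le B$ for $1\le\tau\le T$. Equality in (3) gives $s_T\le L^{-3}$ and $I_T=L^2s_Td\le d/L$.

Apply Lemma 15(ii) with $I=BI_{\tau-1}\ge I_\tau$, so that $s=\eta^2I_{\tau-1}=L^2s_\tau$. Its threshold satisfies

$$CL^k\mathcal D(L^2s_\tau)\le CL^{3k-2}\frac{s_{\tau+1}}{\alpha B}=CL^{3k-4}\frac{I_\tau}{\alpha d}\le\frac{I_\tau}{2n}.$$

This proves (8) again.

All the bounds are uniform in the conditioned columns $\Theta_S$. Averaging over them completes both proofs. $\square$
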